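# Hardest Subproblems Can Require Almost Full Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Donoho and Liu showed that, in estimating a linear functional over a symmetric convex class in Gaussian noise, one-dimensional subproblems give the minimax mean squared error of affine estimators exactly. For unrestricted estimators they give it to within 25%. We ask whether subproblems of higher dimension close this gap, uniformly over classes.

They do not. For every large $n$ we construct a symmetric polytope in $\mathbb R^n$ on which, at unit noise level, the minimax risk for the first coordinate is at least $1+\gamma$ times that of every subproblem of dimension at most $n-C\sqrt{n\log n}$. Here $C$ and $\gamma>0$ are absolute constants, and our $\gamma$ is very small. On another polytope the same gap holds against all subfamilies with at most $e^{cn}$ points or with radius at most $c\sqrt n$.

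A single compact class in $\ell_2$ exhibits the gap, for every fixed dimension, along a geometric sequence of noise levels. No such uniform gap is possible among classes whose diameter is a bounded multiple of the noise level.

*Key Words and Phrases:* Stein's heuristic, minimax risk, linear functionals, least favorable priors, random polytopes.

## 1. Introduction

Suppose we observe
$$y=x+\sigma z,\tag{1.1}$$
where $z$ is standard Gaussian white noise and $x$ is an unknown member of a convex class $X\subset\ell_2$. We wish to estimate a linear functional $L(x)$ under squared error loss. How much of $X$ must be examined to find the minimax risk?

Stein (1956) suggested that a well-chosen one-parameter subfamily should suffice. For compact symmetric classes, Donoho and Liu (1989) proved this exactly right when estimators are required to be affine. Donoho (1994) removed the symmetry. For unrestricted estimators, it follows that the hardest segment is off by at most the Ibragimov–Hasminskii (1984) constant $\mu^*$. The calculations of Donoho, Liu and MacGibbon (1990) give $\mu^*\le1.25$.

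The natural way to recover the remainder is to allow two, three, or $d$ parameters. For any one class on which $L$ is bounded, the resulting lower bounds converge to the minimax risk as $d\to\infty$. Since $d=1$ already gives 80% of it in every class, one might expect some fixed $d$ to give any prescribed fraction in every class. We show instead that there is an absolute $\gamma>0$ for which

> *the risk of an $n$-dimensional symmetric convex problem can be at least $1+\gamma$ times the risk of each of its subproblems of dimension $n-O(\sqrt{n\log n})$.*

The construction has three consequences.

**[I1] A limit on improving the Donoho–Liu bound.** For every $d$, the largest ratio of the full risk to the risk of the hardest $d$-dimensional subproblem lies between $1+\gamma$ and $\mu^*$.

**[I2] Other small subfamilies do no better.** On a suitable polytope in $\mathbb R^n$, the gap holds against every subfamily in which the whole vector can be estimated with mean squared error $cn\sigma^2$. This covers local neighborhoods, finite sets, and curved families of moderate entropy. A nearly least favorable prior for a single coordinate can therefore need exponentially many atoms.

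**[I3] Small noise does not remove the gap.** For each $q\in(0,1)$ there is one compact class, with modulus of continuity of order $\varepsilon^q$, on which the gap persists along a geometric sequence $\sigma\to0$. It holds against all subfamilies of dimension up to $\sigma^{-2}/\log^2(1/\sigma)$, and against all of radius up to $1/\log(1/\sigma)$.

Several earlier results bear on the question. Sacks and Strawderman (1982) showed that nonlinear estimators can improve on minimax linear ones. Brown and Low (1991) compared the hardest-segment bound with bounds from the information inequality. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) proved two-point bounds tight up to constants in much wider convex models. Low-dimensional subfamilies are known to miss even the rate for some nonlinear functionals (Ritov and Bickel, 1990; Fan, 1991), and two-point bounds miss it for some nonconvex classes (Cai and Low, 2004). For linear functionals on convex classes only the constant is at stake. We know of no published lower bound on the loss in that constant which is uniform in $d$.

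Our main device is a telescoping sum over blocks of growing dimension. It was suggested by the telescoping traces in the counterexamples of Enflo (1973) and Davie (1973) to the approximation property, though their results are not used. The other tools are standard and are credited where they appear.

We treat squared error only. The value of $\gamma$ produced by the proof is far too small to matter numerically; its interest is that it does not depend on the dimension.

## 2. Risk of the Hardest $d$-dimensional Subproblem

For nonempty $S\subset X$, put
$$R_N^*(\sigma;S)=\inf_{\hat L}\sup_{x\in S}E\big(\hat L(y)-L(x)\big)^2,$$
the infimum being over all measurable estimators. Let $\dim S$ be the dimension of the affine hull of $S$, and define
$$R_d^*(\sigma;X)=\sup\{R_N^*(\sigma;S):S\subset X,\ \dim S\le d\}.$$
The modulus of continuity is $b(\varepsilon)=\sup\{|L(x)-L(x')|:x,x'\in X,\ \|x-x'\|\le\varepsilon\}$. Suppose $X$ is compact, convex and symmetric, and $b(\varepsilon)\to0$ as $\varepsilon\to0$. Then Theorems 2.1, 3.1 and 4.1 of Donoho and Liu (1989) give
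$$R_1^*\le R_d^*\le R_N^*\le\mu^*R_1^*,\qquad R_N^*(\sigma;X)\le b^2(\sigma).\tag{2.1}$$

We also use a statistical measure of size, the *effective dimension*
$$\operatorname{edim}_\sigma(S)=\sigma^{-2}\inf_{\hat x}\sup_{x\in S}E\|\hat x(y)-x\|^2.$$
It is at most $\dim S$, and it is at most $\rho^2$ if $S$ lies in a ball of radius $\rho\sigma$. It is also controlled by entropy.

**Lemma 2.1.** *Let $\sigma=1$, and let $x\in\mathbb R^n$ be within distance $\rho$ of a set of $K$ points. The point $\hat x$ of that set nearest to $y$ satisfies*
$$P\{\|\hat x-x\|>\rho+2w\}\le Ke^{-w^2/2}\quad(w>0),\qquad E\|\hat x-x\|^2\le2\rho^2+16\log K+16.$$

The proof is in section 8. Our main result is the following.

**Theorem 2.2.** *There are positive absolute constants $\gamma,c_0,C_0,N_0$ with this property. Let $n\ge N_0$ and $m$ be integers with $C_0\sqrt{n\log n}\le m\le n$. Then there is a polytope $X=-X\subset\mathbb R^n$ such that, for $L(x)=x_1$, the risk $R_N^*(1;X)$ is positive and*
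$$R_N^*(1;X)\ge(1+\gamma)\,R_N^*(1;S)\tag{2.2}$$
*for every $S\subset X$ which satisfies at least one of*

*(a) $\dim S\le n-m$;*

*(b) $\operatorname{edim}_1(S)\le c_0m$.*

The smallest admissible $m$ gives the statement displayed in the introduction. The choice $m=n$, with Lemma 2.1, gives [I2]. Together with (2.1) we obtain [I1]:

**Corollary 2.3.** *For every $d\ge1$,*
$$1+\gamma\le\sup\frac{R_N^*(1;X)}{R_d^*(1;X)}\le\mu^*,$$
*where the supremum is over finite-dimensional compact convex symmetric $X$ and linear $L$ not constant on $X$.*

Sections 3 and 4 build the two parts of the example, and section 5 joins them. Throughout, $C$ denotes an absolute constant which may change from line to line. An integer $M$ will eventually be fixed at a large absolute value, and $C$ never depends on it. We take $n$ large in terms of $M$; in particular $n\ge M$. We also take $C_0\ge1$.

## 3. A Testing Problem Which Is Easy in Subfamilies

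For two compact convex hypotheses in Gaussian noise, the nearest pair of points is as hard to test as the full problem. We shall see that this fails badly when one hypothesis is a union of $M$ convex sets.

### 3.1. Blocks and links

Put
$$a_k^2=2^{k-2}\log M,\qquad M_0=M,\qquad M_k=\exp(32a_k^2)\quad(k\ge1).$$
The $M_k$ are integers. Let $D$ be the largest integer with $C_*a_D^2\le m$, where $C_*$ is a large absolute constant. For large $n$ we have $D\ge2$ and
$$m/(2C_*)<a_D^2\le m/C_*.\tag{3.1}$$
For $1\le k\le D$, set
$$\delta_k=10^{-4}\min(k,D+1-k)^{-2},\qquad \nu_k=\lceil6\delta_k^{-2}\log M_k\rceil.$$
Then $\sum\delta_k<0.001$ and
$$a_k^2\le\nu_k\le C\min(k,D+1-k)^4a_k^2.\tag{3.2}$$
Hence $\sum\nu_k\le Ca_D^2$, with $C$ independent of $C_*$. We take $C_*$ large enough that $2+\sum\nu_k\le m/2$.

Split $\mathbb R^{n-2}$ into $D$ *blocks*. Block $k<D$ has dimension $n_k=\nu_k$. Block $D$ takes the remaining coordinates, so
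$$n_D\ge n-m/2\ge\nu_D.\tag{3.3}$$
Write $\xi^{(k)}$ for the $k$-th block of a vector $\xi$.

For $0\le k\le D$, *link* $k$ covers whichever of the blocks $k$ and $k+1$ exist. It carries $M_k$ *codewords*. A codeword equals $a_j$ times a unit vector in each covered block $j$, and vanishes elsewhere. Let $W_j$ be the matrix whose columns are the $M_{j-1}+M_j$ unit vectors used in block $j$.

The odd links cover every block exactly once, and so do the even links. We use these two coverings to define finite sets $A_0,\dots,A_M$:

- $A_0$ consists of all sums of one codeword from each odd link.
- For $1\le u\le M$, $A_u$ consists of all sums of the $u$-th codeword of link 0 and one codeword from each other even link.

Let $P_u$ be the law of $\xi+z$, where $\xi\in A_u$ is formed by choosing the free codewords independently and uniformly.

These laws will be compared with simpler ones. Under $Q$ the blocks are independent, and block $j$ is distributed as $a_je+z^{(j)}$ with $e$ uniform on the unit sphere. Put $Q_0=Q$. For $u\ge1$, obtain $Q_u$ from $Q$ by replacing the law of block 1 with the standard Gaussian centered at the $u$-th codeword of link 0. Put $\bar Q=M^{-1}\sum_{u\ge1}Q_u$.

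**Lemma 3.1.** *If $C_*$ and $M$ are large enough, and $n$ is large enough in terms of $M$, the unit vectors can be chosen so that:*

*(i) For all $j$ and $\lambda$, $\ \big|\|W_j\lambda\|^2-\|\lambda\|^2\big|\le\delta_j\|\lambda\|_1^2$.*

*(ii) $\mathrm{TV}(P_u,Q_u)\le M^{-5}$ for $0\le u\le M$, and $\int(d\bar Q/dQ)^2\,dQ\le1+M^{-1/8}$.*

*(iii) Every subset of $\{W_D\lambda:\|\lambda\|_1\le1\}$ of dimension at most $n-m$ lies within distance $1/200$ of a set of at most $\exp(C(n/m)\log n)$ points.*

Here TV is the largest difference between probabilities of an event. A random choice works, as we show in section 8. Fix such a choice.

### 3.2. The telescoping sum

Consider a convex combination $\xi$ of points from the $2M+2$ sets $\pm A_u$. Let $\mu_{u,\pm}$ be the total weight placed on $\pm A_u$. Call
$$\iota=1-\max_{u,\pm}\mu_{u,\pm}$$
the *impurity* of $\mu$. When $\iota\le1/10$, call the index $u$ attaining the maximum its *type*.

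Collecting the signed coefficients of the codewords of link $k$ gives a vector $\lambda_k\in\mathbb R^{M_k}$. Every point of every $A_u$ uses exactly one codeword meeting block $k$. Therefore
$$\xi^{(k)}=a_kW_k(\lambda_{k-1},\lambda_k),\qquad\|\lambda_{k-1}\|_1+\|\lambda_k\|_1\le1.\tag{3.4}$$
Put $p_k=\|\lambda_k\|^2$. By Lemma 3.1(i), $\|\xi^{(k)}\|^2/a_k^2$ is within $\delta_k$ of $p_{k-1}+p_k$. An alternating sum cancels all the interior terms:
$$\Big|\,p_0-\sum_{k=1}^D(-1)^{k-1}\frac{\|\xi^{(k)}\|^2}{a_k^2}-(-1)^Dp_D\Big|\le0.001.\tag{3.5}$$

The sum in (3.5) can be estimated from the data. A rough estimate of the last block, which we call a *pilot*, supplies $p_D$. We then know $p_0$, however long the chain may be.

**Theorem 3.2.** *There is a measurable $\{0,1\}$-valued function $\psi$ with the following property. Let $\xi$ be a convex combination with $\iota\le1/10$ and type $u$, and let $y'=\xi+z$. For any random vector $\tilde\xi\in\mathbb R^{n_D}$, possibly dependent on $y'$,*
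$$P\big\{\psi(y',\tilde\xi)\ne1_{\{u\ge1\}}\big\}\le\frac{C}{\log M}+P\big\{\|\tilde\xi-\xi^{(D)}\|>a_D/100\big\}.\tag{3.6}$$

**Proof.** The statistic
$$J=\sum_{k=1}^D(-1)^{k-1}\frac{\|y'^{(k)}\|^2-n_k}{a_k^2}$$
is unbiased for the sum in (3.5). We have $\|\xi^{(k)}\|\le a_k$, so (3.1) and (3.2) give
$$\operatorname{Var}J\le\sum_k\frac{2n_k+4a_k^2}{a_k^4}\le\frac{C}{\log M}\sum_{k\ge1}k^42^{-k}+\frac{Cn}{m^2}\le\frac C{\log M}.$$
The last step uses $m^2\ge n\log n\ge n\log M$. Thus $|J-EJ|\le0.2$ except with probability $C/\log M$.

Let $(\hat\lambda_{D-1},\hat\lambda_D)$ minimize $\|\tilde\xi-a_DW_D\lambda\|$ over $\|\lambda\|_1\le1$, ties being broken by least Euclidean norm. Let $h$ be its difference from $(\lambda_{D-1},\lambda_D)$. If $\|\tilde\xi-\xi^{(D)}\|\le a_D/100$, then $\|W_Dh\|\le0.02$. Since $\|h\|_1\le2$, Lemma 3.1(i) gives
$$\|h\|^2\le(0.02)^2+4\cdot10^{-4}<(0.03)^2.$$
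Hence $\big|\|\hat\lambda_D\|^2-p_D\big|\le0.06$.

Outside the two exceptional events, $\hat p_0=J+(-1)^D\|\hat\lambda_D\|^2$ is therefore within $0.3$ of $p_0$.

The entries of $\lambda_0$ are $\mu_{v,+}-\mu_{v,-}$, $1\le v\le M$. So $p_0\ge0.64$ if $u\ge1$, and $p_0\le0.01$ if $u=0$. Take $\psi=1_{\{\hat p_0>1/3\}}$. □

**Remark.** By Lemma 3.1(ii), $P_0$ and $M^{-1}\sum_{u\ge1}P_u$ are within $2M^{-5}+M^{-1/16}$ in total variation. So in the full problem, no test of $\operatorname{conv}A_0$ against $\bigcup_{u\ge1}\operatorname{conv}A_u$ is much better than guessing. Yet the problem is easy in any subfamily that admits a reliable pilot.

## 4. A Planar Problem

The test of section 3 works only on nearly pure combinations, while a convex class contains all combinations. We now find an estimation problem in which impure combinations are easier than pure ones, so that no test is needed for them.

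Let $T\sim N(t,\tau^2)$, and let $\ell$ be the quantity to be estimated. Put $w_0=(t_0,\ell_0)=(\tau^2,1)$. Under the prior giving equal mass to $\pm w_0$, the posterior mean of $\ell$ is $\tanh T$. This two-point rule is familiar from Casella and Strawderman (1981).

Write $F(t)=E\tanh T$ and $V(t)=\operatorname{Var}(\tanh T)$, and define
$$r(t,\ell)=E(\ell-\tanh T)^2=(\ell-F(t))^2+V(t),\qquad G(t,\ell)=E\big[(\ell-\tanh T)\tanh T\big].$$
Both $r$ and $G$ are unchanged by $(t,\ell)\mapsto(-t,-\ell)$. The Bayes risk is $R_0=r(w_0)\le1$. The Bayes residual is orthogonal to $\tanh T$, so by symmetry
$$G(w_0)=G(-w_0)=0.\tag{4.1}$$

For small $\tau$, the upper boundary of the region $\{r\le R_0\}$ is the graph of
$$U(t)=F(t)+\sqrt{R_0-V(t)}.$$
It passes through $w_0$. We place $M$ more points on it:
$$w_u=(t_u,\ell_u),\qquad t_u=\frac34+\frac u{4M},\qquad\ell_u=U(t_u),\qquad1\le u\le M.$$

**Lemma 4.1.** *There is an absolute $\tau>0$ such that:*

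*(i) $1/2\le\sqrt{R_0-V(t)}\le1$ for $|t|\le1$. For $3/4\le t\le1$ we have $1\le U(t)\le1.8$ and $G(t,U(t))\ge0.6$.*

*(ii) For every $M$, and every probability vector $\mu$ on the points $\pm w_0,\dots,\pm w_M$ with barycenter $(t,\ell)$ and impurity $\iota$,*
$$r(t,\ell)\le R_0-\frac{\iota}{512M^2}.$$

The proof is in section 8. Fix this $\tau$.

Now raise $w_1,\dots,w_M$ by a small amount $\eta$, and lower their negatives by the same amount. The estimand at $\mu$ becomes
$$\ell+\eta g,\qquad g=\sum_{u\ge1}(\mu_{u,+}-\mu_{u,-}).$$
A reliable hint about the type makes this change nearly free.

**Lemma 4.2.** *There is an absolute $c_1\in(0,0.01]$ such that the following holds with $\eta=c_1M^{-2}$. Let $0\le\alpha\le1/2$, and let $\psi$ be a $\{0,1\}$-valued variable independent of $T$. If $\iota\le1/10$, assume that $P\{\psi\ne1_{\{u\ge1\}}\}\le\alpha$, where $u$ is the type of $\mu$. Then*
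$$E\big(\ell+\eta g-(1+4\eta\psi)\tanh T\big)^2\le R_0+16\alpha\eta^2.$$

**Proof.** Put $\beta=P\{\psi=1\}$. The left side equals $r(t,\ell)+\Gamma$, where
$$\Gamma=2\eta\big\{g(\ell-F(t))-4\beta G(t,\ell)\big\}+\eta^2\big\{(1-\beta)g^2+\beta E(g-4\tanh T)^2\big\}.$$
For $|t|,|g|\le1$ and $|\ell|\le2$, the function $\Gamma$ and its first derivatives in $t,\ell,g$ are bounded by $C\eta$.

Let $\Gamma_*$ be the value of $\Gamma$ when $\mu$ is replaced by unit mass at its heaviest point and $\beta$ is held fixed. This replacement moves each of $t,\ell,g$ by at most $4\iota$. So, for an absolute $C_1\ge1$,
$$\Gamma\le C_1\eta\qquad\text{and}\qquad\Gamma\le\Gamma_*+C_1\eta\iota.$$
Take $c_1=1/(5120C_1)$.

If $\iota>1/10$, the first bound and Lemma 4.1(ii) give $r+\Gamma\le R_0$. If $\iota\le1/10$, the second gives $r+\Gamma\le R_0+\Gamma_*$, and there are two cases.

- For type 0, the heaviest point has $g=0$, and $G=0$ by (4.1). Since $\beta\le\alpha$, we get $\Gamma_*\le16\alpha\eta^2$.
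- For any other type, $\beta\ge1/2$. Lemma 4.1(i) gives $\Gamma_*\le2\eta(1-1.2)+25\eta^2<0$. □

## 5. Proof of Theorem 2.2

### 5.1. The class

Put $\kappa=M^{-5}$ and $\eta=c_1M^{-2}$. Let $X\subset\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ be the convex hull of the points
$$\pm\Big(\kappa\big(\ell_u+\eta1_{\{u\ge1\}}\big),\ t_u/\tau,\ \xi\Big),\qquad\xi\in A_u,\quad0\le u\le M.\tag{5.1}$$
Rescaling the functional does not affect (2.2), so we work with $L(x)=x_1/\kappa$. On $X$ we have $|L|\le2$ and, for large $n$,
$$\|x\|^2\le4\kappa^2+\tau^{-2}+2a_D^2\le m.$$

Write $y=(y_1,y_2,y')$ and $T=\tau y_2$. For each $x\in X$, fix a representation as a convex combination of the points (5.1), and let $\mu$ be the resulting weights. Then $y'$ is the observation of section 3, $T$ is that of section 4, and $L(x)=\ell+\eta g$. The estimators below do not depend on the representation.

### 5.2. Risk of the full problem

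**Proposition 5.1.** *For an absolute $c_2\in(0,1]$, not depending on $M$,*
$$R_N^*(1;X)\ge R_0+c_2\eta^2-32M^{-5}.$$

**Proof.** The argument is of the constrained-risk type introduced by Brown and Low (1996). Let $\hat L$ have maximal risk $R$ on $X$. We may assume $|\hat L|\le2$, so that the loss is at most 16.

Consider these laws for $(y_1,T,y')$:
$$\mathbb Q_\pm=N(0,1)\otimes N(\pm\tau^2,\tau^2)\otimes Q,\qquad\mathbb Q_u=N(0,1)\otimes N(t_u,\tau^2)\otimes Q_u\quad(u\ge1).$$
Each is within $2M^{-5}$ in total variation of a mixture of sampling laws at points (5.1) having a common value of $L$. That value is $\pm1$ for $\mathbb Q_\pm$ and $\ell_u+\eta$ for $\mathbb Q_u$. This follows from Lemma 3.1(ii), the invariance of $Q$ under $y'\mapsto-y'$, and $\mathrm{TV}(N(\kappa L,1),N(0,1))\le\kappa$. The corresponding risks of $\hat L$ are therefore at most
$$R+32M^{-5}=:R_0+s.$$

Put $\Delta=\hat L-\tanh T$ and $\mathbb Q=(\mathbb Q_++\mathbb Q_-)/2$. In the two-point problem $\{\mathbb Q_\pm\}$ the posterior mean is $\tanh T$. The average risk of $\hat L$ there is $R_0+E_{\mathbb Q}\Delta^2$, whence
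$$E_{\mathbb Q}\Delta^2\le s.\tag{5.2}$$

By Lemma 4.1(i), $r(t_u,\ell_u+\eta)\ge R_0+\eta$ and $|\ell_u+\eta-\tanh T|\le3$. Expanding the risk under $\mathbb Q_u$ and dropping the term $\Delta^2$ gives
$$\eta-6E_{\mathbb Q_u}|\Delta|\le s.\tag{5.3}$$

Comparing the normal densities of $T$, and using $|t_u|\le1$, we find
$$\frac1M\sum_{u\ge1}\frac{d\mathbb Q_u}{d\mathbb Q}\le\exp\Big(\frac{\tau^2}2+\frac{|T|}{\tau^2}\Big)\frac{d\bar Q}{dQ}(y').$$
The two factors are independent under $\mathbb Q$. By Lemma 3.1(ii), their product has $L_2(\mathbb Q)$ norm at most an absolute constant $C_2$.

Average (5.3) over $u$ and apply Cauchy–Schwarz with (5.2). This gives $\eta\le s+6C_2\sqrt s$. As $\eta\le1$, it follows that $s\ge\eta^2/(1+6C_2)^2$. □

We now fix $M$. Take it large enough that Lemma 3.1 applies, that $32M^{-5}\le c_2\eta^2/2$, and that the term $C/\log M$ in (3.6) is at most $c_2/128$. The second condition can be met because $\eta^2=c_1^2M^{-4}$. Then $\kappa$, $\eta$ and $\omega=c_2\eta^2/4$ are absolute constants, and
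$$R_N^*(1;X)\ge R_0+2\omega.\tag{5.4}$$

### 5.3. Risk of the subproblems

Call a pilot $\tilde\xi$ *adequate* for $S$ if it does not use $y_2$ and
$$P_x\big\{\|\tilde\xi-\xi^{(D)}\|>a_D/100\big\}\le c_2/128\qquad\text{for all }x\in S.\tag{5.5}$$
Given one, define
$$\hat L=\big(1+4\eta\,\psi(y',\tilde\xi)\big)\tanh T.\tag{5.6}$$
The test $\psi$ is independent of $T$. By Theorem 3.2, Lemma 4.2 applies with $\alpha=c_2/64$. Hence
$$R_N^*(1;S)\le R_0+\omega.\tag{5.7}$$
Since $R_0+\omega\le2$, the ratio of (5.4) to (5.7) is at least $1+\omega/2$. This gives (2.2) with $\gamma=\omega/4$, leaving room that we use in section 6. It remains to find adequate pilots.

*Case (a).* The vectors $\xi^{(D)}/a_D$, for $x\in S$, form a set of dimension at most $n-m$. By (3.4) and Lemma 3.1(iii), the possible values of $\xi^{(D)}$ lie within $a_D/200$ of a set of at most $\exp(C(n/m)\log n)$ points. Let $\tilde\xi$ be the point of that set nearest to $y'^{(D)}$.

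By Lemma 2.1 with $w=a_D/400$, and by (3.1), the probability in (5.5) is at most
$$\exp\Big(C\frac nm\log n-\frac m{640000\,C_*}\Big).$$
This is below $c_2/128$ once $C_0$ and $N_0$ are large.

*Case (b).* Choose an estimator of $x$ with mean squared error at most $2c_0m$ on $S$. Let $\hat\xi$ be its last block, projected onto the ball of radius $a_D$. The projection does not increase the error. Remove the dependence on $y_2$ by setting
$$\tilde\xi=\int_0^1\hat\xi(y_1,v,y')\,dv.\tag{5.8}$$
The density of $y_2$ on $[0,1]$ is at least $\varphi(1+1/\tau)$, where $\varphi$ is the standard normal density. Since $y_2$ is independent of the other coordinates, Jensen's inequality gives
$$E\|\tilde\xi-\xi^{(D)}\|^2\le\frac{2c_0m}{\varphi(1+1/\tau)}.$$
By Markov's inequality and (3.1), the probability in (5.5) is at most $Cc_0$. A small enough $c_0$ completes the proof. □

**Remark.** In case (a), the subfamily amounts to $m$ or more noiseless linear measurements of $x$. The theorem says that any such measurements help by a fixed amount, even if they are chosen to be as unhelpful as possible. We do not know whether fewer than order $\sqrt{n\log n}$ can have this effect.

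## 6. Asymptotics

The polytopes above change with $n$. They can be combined into a single class.

**Theorem 6.1.** *Let $0<q<1$. There are a compact, convex, symmetric $X\subset\ell_2$, a linear functional $L$ on its span with $b(\varepsilon)\asymp\varepsilon^q$ as $\varepsilon\to0$, and a number $\theta\in(0,1)$, with the following property. At each noise level $\sigma=\theta^j$, $j\ge1$,*
$$R_N^*(\sigma;X)\ge(1+\gamma)R_N^*(\sigma;S)\qquad\text{whenever } S\subset X,\quad\operatorname{edim}_\sigma(S)\le\frac1{\sigma^2\log^2(1/\sigma)}.$$
*In particular, $\limsup_{\sigma\to0}R_N^*(\sigma;X)/R_d^*(\sigma;X)\ge1+\gamma$ for every $d$.*

The range of effective dimensions is best possible apart from the logarithm, since any bounded $X$ has $\operatorname{edim}_\sigma(X)=O(\sigma^{-2})$.

**Proof.** Put $\sigma_j=\theta^j$. Let $(X_j,L_j)$ be the problem of section 5 with
$$m=n=N_j:=\max\Big\{N_0,\ \Big\lceil\frac1{c_0\sigma_j^2\log^2(1/\sigma_j)}\Big\rceil\Big\},$$
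where $N_0$ is large enough that $m=n$ is admissible. Recall that $|L_j|\le2$ on $X_j$, that $L_j$ has norm $1/\kappa$, and that $X_j$ lies in the ball of radius $\sqrt{N_j}$. In the orthogonal sum of the spaces $\mathbb R^{N_j}$, define
$$X=\{(\sigma_jv_j)_{j\ge1}:v_j\in X_j\},\qquad L=\sum_j\sigma_j^qL_j(v_j).$$
Since $\sum\sigma_j^2N_j<\infty$, the class $X$ is compact.

Take $\sigma=\sigma_j$. Restricting to the points whose other components vanish, and using (5.4), gives
$$R_N^*(\sigma_j;X)\ge\sigma_j^{2q}(R_0+2\omega).\tag{6.1}$$

Now let $S$ be as in the statement. The $j$-th component of $y/\sigma_j$ is the observation of section 5, and on $S$ we can estimate $v_j$ with mean squared error at most $2c_0N_j$. That estimator may use the other components of $y$. They are independent of the $j$-th, so (5.8), with these components held fixed, still gives an adequate pilot. Thus (5.6) estimates $L_j(v_j)$ with risk at most $R_0+\omega$ on $S$.

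Estimate the terms of $L$ with index $i<j$ by substituting $y$ for $x$, and those with $i>j$ by zero. Minkowski's inequality gives
$$\sigma_j^{-q}\sqrt{R_N^*(\sigma_j;S)}\le\sqrt{R_0+\omega}+\frac{\theta^{1-q}}{\kappa(1-\theta^{1-q})}+\frac{2\theta^q}{1-\theta^q}.$$
For small enough $\theta$, this and (6.1) give the ratio $1+\omega/4=1+\gamma$.

Finally, let $\sigma_{j+1}\le\varepsilon\le\sigma_j$. Then
$$b(\varepsilon)\le\frac\varepsilon\kappa\sum_{i\le j}\sigma_i^{q-1}+4\sum_{i>j}\sigma_i^q=O(\varepsilon^q).$$
In the other direction, (2.1) and (6.1) give $b(\varepsilon)\ge b(\sigma_{j+1})\ge\sqrt{R_0}\,(\theta\varepsilon)^q$. □

**Remark.** The theorem concerns a sequence of noise levels, and a modulus which is a power only up to constants. We have not obtained a gap at all small $\sigma$, nor one under the stronger condition $b(\varepsilon)\sim A\varepsilon^q$.

## 7. Classes of Bounded Diameter

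The diameter of our polytopes grows with $n$. Some growth is necessary.

**Theorem 7.1.** *Given $\rho<\infty$ and $\epsilon>0$, there is an integer $d$ with this property. If a convex class $X$ lies in a ball of radius $\rho\sigma$, and $L$ is linear and bounded on $X$, then some $S\subset X$ with at most $d$ points has*
$$R_N^*(\sigma;S)\ge(1-\epsilon)R_N^*(\sigma;X).$$

**Proof.** We use an energy increment argument of the kind in Szemerédi (1978). We may assume $L$ is not constant on $X$. After translating and rescaling, $\sigma=1$, $\|x\|\le\rho$ on $X$, and $L$ is affine with infimum 0 and supremum 1. A two-point bound shows that $R_N^*(1;X)$ is at least a positive number depending only on $\rho$. An additive approximation therefore suffices.

Fix $h>0$. For a dominated family, a compact interval of actions and a bounded continuous loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Le Cam, 1986, Chapter 2). Let $x$ be drawn from such a prior, with Bayes risk at least $R_N^*(1;X)-h$.

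Let $\mathcal F_0$ partition the support according to the value of $L$, using intervals of length $h$. Given $\mathcal F_j$, put $\bar x_j=E(x\mid\mathcal F_j)$, and let $\Pi_j$ be the orthogonal projection onto the span of its values. Refine $\mathcal F_j$ to a partition $\mathcal F_{j+1}$ on whose cells $\Pi_jx$ has diameter at most $h$. The number of cells can be bounded in terms of $j,\rho,h$ alone.

The martingale $\bar x_j$ satisfies $\sum_jE\|\bar x_{j+1}-\bar x_j\|^2\le\rho^2$. So some $j\le\rho^2/h^2$ has $E\|\bar x_{j+1}-\bar x_j\|\le h$. For that $j$,
$$E\|\Pi_jx-\bar x_j\|\le E\|\Pi_j(x-\bar x_{j+1})\|+E\|\Pi_j(\bar x_{j+1}-\bar x_j)\|\le2h.$$

Let $S$ be the set of values of $\bar x_j$. By convexity $S\subset X$, and $\Pi_jy$ is sufficient for $S$. Take a minimax estimator for $S$ which is a function of $\Pi_jy$ with values in $[0,1]$, and apply it under the original prior.

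The laws of $\Pi_jy$ at $x$ and at $\bar x_j$ differ in total variation by at most $\|\Pi_jx-\bar x_j\|/2$. Also $|L(x)-L(\bar x_j)|\le h$. The average risk is thus at most $R_N^*(1;S)+3h$. Hence $R_N^*(1;X)\le R_N^*(1;S)+4h$. □

## 8. Proofs

### Proof of Lemma 2.1

Let $p_0$ be a point of the set within $\rho$ of $x$. Let $\zeta$ be the maximum of zero and the variables $\langle z,p-p_0\rangle/\|p-p_0\|$, as $p\ne p_0$ ranges over the set. Then $P\{\zeta>w\}\le Ke^{-w^2/2}$, and integration gives $E\zeta^2\le2\log K+2$.

From $\|y-\hat x\|\le\|y-p_0\|$ we obtain
$$\|\hat x-x\|^2\le\rho^2+2\langle z,\hat x-p_0\rangle\le\rho^2+2\zeta(\|\hat x-x\|+\rho).$$
So $\|\hat x-x\|\le\rho+2\zeta$, and both claims follow. □

### Proof of Lemma 3.1

Choose all the unit vectors independently and uniformly. We bound the probability that each assertion fails.

*(i)* Independent uniform unit vectors $e,e'$ in $\mathbb R^\nu$ satisfy $P\{|\langle e,e'\rangle|>\delta\}\le2e^{-\nu\delta^2/2}$ (Ball, 1997, Lemma 2.2). The matrix $W_j$ has at most $2M_j$ columns. The probability that two distinct columns have inner product exceeding $\delta_j$ in absolute value is therefore at most
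$$4M_j^2e^{-n_j\delta_j^2/2}\le4/M_j.$$
If this happens for no $j$, expanding $\|W_j\lambda\|^2$ gives (i). The total failure probability is at most $8M^{-16}$.

*(ii)* This is a second-moment form of the soft covering argument of Wyner (1975) and Han and Verdú (1993). Let $\varphi_v$ be the density of $N(v,I)$, so that $\int\varphi_v^2/\varphi_0=e^{\|v\|^2}$.

On the blocks covered by link $k$, let $\hat f_k$ be the average of $\varphi_v$ over the $M_k$ codewords $v$. Its expectation $f_k$ is the density of those blocks under $Q$. For $k\ge1$, each codeword has $\|v\|^2\le3a_k^2$. By Cauchy–Schwarz,
$$E\,\mathrm{TV}(\hat f_k,f_k)\le\frac12\Big(E\int\frac{(\hat f_k-f_k)^2}{\varphi_0}\Big)^{1/2}\le\frac12\Big(\frac{e^{3a_k^2}}{M_k}\Big)^{1/2}\le\frac12M^{-7\cdot2^{k-1}}.$$
These bounds sum to at most $M^{-7}$. So $\sum_{k\ge1}\mathrm{TV}(\hat f_k,f_k)\le M^{-5}$ except with probability $M^{-2}$. Both $P_u$ and $Q_u$ are products over the links used by $A_u$, and for $u\ge1$ their factors on link 0 agree. This gives the first claim.

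For link 0, Jensen's inequality gives $f_0\ge e^{-a_1^2/2}\varphi_0$. Hence
$$E\int\frac{(\hat f_0-f_0)^2}{f_0}\le\frac{e^{3a_1^2/2}}M=M^{-1/4}.$$
The integral equals $\int(d\bar Q/dQ)^2dQ-1$. It exceeds $M^{-1/8}$ with probability at most $M^{-1/8}$.

*(iii)* Write $W=W_D$, with columns $e_i$. Put $\nu=n_D$, $k=\lfloor m/2\rfloor$ and $\delta=10^{-7}$.

We use the following bound of Dasgupta and Gupta (2003). For a fixed $v\in\mathbb R^\nu$ and a uniformly random orthogonal projection $\Pi$ of rank $k$,
$$P\Big\{\Big|\frac\nu k\|\Pi v\|^2-\|v\|^2\Big|>\delta\|v\|^2\Big\}\le2e^{-k\delta^2/12}.$$

Now fix a projection $\Pi$ of rank $k$. Call a pair $\{i,j\}$, with $i=j$ allowed, *bad* if
$$\Big|\frac\nu k\langle\Pi e_i,e_j\rangle-\langle e_i,e_j\rangle\Big|>\delta.$$
By rotation invariance the displayed bound applies to $e_i\pm e_j$. By polarization, a pair is bad with probability at most $4e^{-k\delta^2/12}$.

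There are at most $4M_D^2$ pairs. By (3.1), we have $16M_D^2e^{-k\delta^2/12}\le e^{-1}$ if $C_*$ is large. Disjoint pairs are independent, so the probability that there are $\nu^3$ disjoint bad pairs is at most $e^{-\nu^3}$.

The projections of rank $k$ have a $(\delta/\nu)$-net, in operator norm, with at most $(1+2\nu/\delta)^{\nu^2}$ members. Since $\nu\ge n/2$, with probability tending to one no member of the net has $\nu^3$ disjoint bad pairs. Assume this.

Given any $\Pi$ of rank $k$, take the nearest member of the net, and let $I$ be the union of a maximal disjoint family of its bad pairs. Then $|I|\le2\nu^3$. For indices outside $I$, the discrepancy for $\Pi$ itself is at most $2\delta$. Consequently
$$\|Wh\|^2\le\frac\nu k\|\Pi Wh\|^2+8\delta\qquad\text{if }\|h\|_1\le2\text{ and }h\text{ vanishes on }I.\tag{8.1}$$

Let $B$ be a set as in (iii). By (3.3) its affine hull has codimension at least $k$ in $\mathbb R^\nu$. So some $\Pi$ of rank $k$ is constant on $B$. Take the corresponding $I$, and write each point of $B$ as $W\lambda_I+W\lambda_{I^c}$ with $\|\lambda\|_1\le1$.

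Put $s=\lceil\nu/(k\delta)\rceil$. We apply Maurey's argument (Pisier, 1981). The vector $W\lambda_I$ is the mean of a random vector with values in $\{0\}\cup\{\pm e_i:i\in I\}$. An average of $s$ independent copies has mean squared error at most $1/s$. So $W\lambda_I$ is within $s^{-1/2}$ of one of at most $(4\nu^3+1)^s$ possible averages. Partition $B$ accordingly.

For two points in the same part, let $h$ be the difference of their coefficient vectors. Then $\|Wh_I\|\le2s^{-1/2}\le2\sqrt\delta$. Since $\Pi Wh_{I^c}=-\Pi Wh_I$, (8.1) gives
$$\|Wh_{I^c}\|^2\le\frac{4\nu}{ks}+8\delta\le12\delta.$$
Each part therefore has diameter at most $6\sqrt\delta<1/200$. The logarithm of the number of parts is at most $C(n/m)\log n$. This proves (iii).

For large $M$ and $n$, the failure probabilities sum to less than one. □

### Proof of Lemma 4.1

All derivatives of $\tanh$ and $\tanh^2$ are bounded. So as $\tau\to0$ we have $R_0\to1$, and
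$$F\to\tanh,\qquad V\to0,\qquad U\to1+\tanh,$$
uniformly together with their first two derivatives. Also $G(t,U(t))\to\tanh t$ uniformly. Since $\tanh(3/4)>0.63$ and $\tanh1<0.77$, part (i) holds for small $\tau$. Every smallness condition on $\tau$ below is independent of $M$.

For (ii), we associate with each $s\in[-1,1]$ the affine function
$$h_s(t)=\begin{cases}1+1.5\,(t-\tau^2),&s\le\tau^2,\\[2pt]1+0.9\,(t-\tau^2),&\tau^2<s<1/2,\\[2pt]U(s)+U'(s)(t-s),&s\ge1/2.\end{cases}$$

For small $\tau$ we have $h_s(s)\le U(s)$. In the first case this follows from $U(\tau^2)=1$ and $U'\le1.5$. In the second, concavity of $\tanh$ on $[0,\infty)$ shows that the slope of the chord of $U$ over $[\tau^2,s]$ is at least $2\tanh(1/2)-o(1)$, uniformly in $s$, and $2\tanh(1/2)>0.92$. In the third case there is equality.

Call $h_s(t')-\ell'$ the *clearance* of a point $(t',\ell')$. We claim that all the points $\pm w_u$ have nonnegative clearance, and that all but at most one have clearance at least $1/(256M^2)$. For small $\tau$ we check this in three steps.

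- Each $h_s$ is at least $-0.6$ on $[-1,1]$, while each $-w_u$ has ordinate at most $-1$. These points have clearance at least $0.4$.
- Let $s<1/2$. Then $w_0$ has clearance zero. For $u\ge1$ the clearance of $w_u$ is at least $0.9t_u-\tanh t_u-o(1)$. This exceeds $0.03$, because $0.9t-\tanh t$ increases on $[3/4,1]$ and exceeds $0.039$ at $3/4$.
- Let $s\ge1/2$. The clearance of $w_0$ tends uniformly to $\tanh s-s\operatorname{sech}^2s$, which increases in $s$ and exceeds $0.06$ at $1/2$. On $[1/2,1]$ we have $\tanh''<-0.6$, so $U''\le-1/2$. For $u\ge1$, the clearance of $w_u$ is thus at least $(t_u-s)^2/4$. All but at most one of these $u$ have $|t_u-s|\ge1/(8M)$.

This proves the claim.

Now take $s=t$, the abscissa of the barycenter, and average the clearances with respect to $\mu$. The exceptional point has mass at most $1-\iota$, so
$$U(t)-\ell\ge h_t(t)-\ell\ge\frac\iota{256M^2}.$$
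Reflecting $\mu$ through the origin gives the same lower bound for $U(-t)+\ell$. Since $F$ is odd and $V$ is even,
$$R_0-r(t,\ell)=\big(U(t)-\ell\big)\big(U(-t)+\ell\big).$$
The two factors sum to $2\sqrt{R_0-V(t)}\ge1$, so one of them is at least $1/2$. Their product is therefore at least $\iota/(512M^2)$. □
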